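# A Rank Bound for Every Iterate of Linearized ADM, and the Total Cost of Low-Rank Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The linearized alternating direction method with adaptive penalty (LADMAP) is credited with an $O(rn^2)$ cost for low-rank representation (LRR), where $r$ is the rank of the solution. This figure presumes that the intermediate iterates have low rank, and it leaves out the number of iterations. We bound both quantities.

Consider nuclear norm minimization with any dictionary $A$ and any convex $L$-Lipschitz loss. Let $r_A$ be the largest rank that a solution can have for this $A$ and $L$. Starting from zero, under every non-decreasing penalty sequence, we prove that the iterate produced at step $k$ has rank $O\big((r_A+1)(1+\log((k+1)\beta_k/\beta_0))\big)$. No incoherence, strict complementarity or warm start is needed. The bound is sharp up to the logarithm, and for this class $r_A$ cannot be replaced by the rank of the particular solution.

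We also bound the error of the last iterate under geometric growth of the penalty. On sharp problems, sufficiently slow growth gives exact convergence at the optimal linear rate.

For LRR under the recovery conditions of Liu, Xu and Yan, with bounded incoherence and dictionary parameters, a suitable geometric penalty reaches any fixed relative objective error in $O(1)$ iterations, all of rank $O(r)$. With the usual charge for a partial SVD, $O(rn^2)$ is then the cost of the whole run.

## 1 Introduction

Robust multivariate regression, multitask learning and subspace clustering lead to convex programs of the form

$$\min_{Z,E}\ \|Z\|_*+g(E),\quad \text{s.t.}\quad AZ+E=X. \tag{1}$$

Here $\|\cdot\|_*$ is the nuclear norm and $A$ is a dictionary. The loss $g$ is convex and $L$-Lipschitz in the Frobenius norm $\|\cdot\|$, with $L>0$. We write $\|\cdot\|_2$ for the spectral norm. Low-rank representation [2] uses the data $X\in\mathbb R^{d\times n}$ as its own dictionary:

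$$\min_{Z,E}\ \|Z\|_*+\mu\|E\|_{2,1},\quad \text{s.t.}\quad XZ+E=X. \tag{2}$$

The norm $\|E\|_{2,1}$ is the sum of the column norms, so $L=\mu\sqrt n$.

Lin, Liu and Su [1] introduced LADMAP and proved its convergence for bounded, non-decreasing penalties. Their LRR solver stores $Z_k$ in factored form and computes only a partial SVD. They report a complexity of $O(rn^2)$ and observe iteration counts that barely depend on the problem size.

Their convergence theorem explains neither fact. An iteration is cheap only if the current iterate has low rank, and a low-rank limit does not ensure this. For a related solver, Netrapalli et al. [5] observed intermediate ranks above 500 when the target had rank 5. Growth of the penalty also carries a risk: if $\sum_k1/\beta_k<\infty$, the iterates can miss the solution [4].

Our results use the number

$$r_A=\max\Big\{0\le j\le\operatorname{rank}A:\ \sum_{i\le j}\sigma_i(A)^{-2}\le L^2\Big\}. \tag{3}$$

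First, we show that $r_A$ is the largest possible rank of a solution, and that it controls the rank of every iterate up to one logarithm (Theorem 3). This holds for all data and all non-decreasing penalties, including the adaptive rule of [1] with any parameters.

Second, we bound the objective error of the iterates themselves when the penalty grows at most geometrically (Theorem 5). No averaging is used, since averaging could destroy the low rank.

Third, we combine these results into bounds on a whole run for LRR (Corollaries 7 and 8). These need a small growth factor, applied at every step.

## 2 Linearized ADM with Increasing Penalty

### 2.1 The Iteration

Let $\mathcal D_h$ replace each singular value $\sigma$ of a matrix by $(\sigma-h)_+$. Fix $\eta>0$ with $\eta\ge\|A\|_2^2$, and start from $Z_0=0$, $Y_0=0$. With $h_k=1/(\beta_k\eta)$, the iteration is

$$
\begin{aligned}
E_{k+1}&=\arg\min_E\ g(E)+\tfrac{\beta_k}{2}\|AZ_k+E-X-Y_k/\beta_k\|^2,\\
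\hat Y_{k+1}&=Y_k+\beta_k(X-AZ_k-E_{k+1}),\\
Z_{k+1}&=\mathcal D_{h_k}(W_k),\qquad W_k=Z_k+h_kA^T\hat Y_{k+1},\\
Y_{k+1}&=Y_k+\beta_k(X-AZ_{k+1}-E_{k+1}).
\end{aligned}\tag{4}
$$

For LRR this is Algorithm 2 of [1], with exact thresholding and with the sign of the multiplier reversed. The first line gives $\hat Y_{k+1}\in\partial g(E_{k+1})$, so

$$\|\hat Y_{k+1}\|\le L. \tag{5}$$

The penalties $\beta_k>0$ may depend on the run in any way. We write $\varphi(Z)=\|Z\|_*+g(X-AZ)$, with minimum $\varphi^*$ and set of minimizers $\mathcal S$, assumed nonempty.

### 2.2 Rank of the Iterates

We begin with the meaning of $r_A$. Write $\sigma_i=\sigma_i(A)$.

**Proposition 1.**

1. Every solution of (1) has rank at most $r_A$.
2. For every $A$ and $L$, some $X$ and some $L$-Lipschitz $g$ give a solution of rank $r_A$.
3. $r_A\le L^2\|A\|_2^2$, and $r_A\le j+L(\sum_{i>j}\sigma_i^2)^{1/2}$ for every $j$.

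*Proof.* Let $U\Sigma V^T$ be the skinny SVD of a solution of rank $j$. Optimality gives a subgradient $Y$ of $g$ with $A^TYV=U$. Thus $U$ lies in the row space of $A$, and
$$L^2\ge\|YV\|^2\ge\operatorname{tr}U^T(A^TA)^+U\ge\sum_{i\le j}\sigma_i^{-2}.$$

For part 2, let $U_j\Sigma_jV_j^T$ be the leading part of the SVD of $A$, with $j=r_A$. Take it as $X$, and take $g=L\|\cdot\|$. Then $Z=V_jV_j^T$, $E=0$ and $Y=U_j\Sigma_j^{-1}V_j^T$ satisfy the KKT conditions.

Part 3 follows from (3) and the Cauchy–Schwarz inequality over $j<i\le r_A$. ∎

The main step is a property of repeated singular value thresholding.

**Proposition 2.** Let $h_0\ge h_1\ge\dots>0$ and $Z_0=0$. For arbitrary matrices $F_k$, put
$$W_k=Z_k+h_kF_k,\qquad Z_{k+1}=\mathcal D_{h_k}(W_k).$$
Suppose that an orthogonal projector $P$ satisfies $\operatorname{rank}(I-P)\le r$ and $\|PF_k\|^2\le R$ for all $k$. Then $W_K$ has at most
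$$(8r+64R)\Big(1+\log\frac{h_0+\dots+h_K}{h_K}\Big)$$
singular values that are at least $h_K/8$.

The proof is in Appendix A. The components $(I-P)F_k$ may be arbitrarily large, and their row spaces may change at every step.

**Theorem 3.** If $\{\beta_k\}$ is non-decreasing, then for every $k\ge0$ the iteration (4) satisfies

$$\operatorname{rank}Z_{k+1}\le q_k:=72\,(r_A+1)\Big(1+\log\sum_{j=0}^k\frac{\beta_k}{\beta_j}\Big).$$

Moreover, at most $q_k$ singular values of $W_k$ reach one eighth of the threshold $h_k$.

*Proof.* Put $r=r_A$ and $F_k=A^T\hat Y_{k+1}$. Let $I-P$ project onto the $r$ leading right singular vectors of $A$. By (5), $\|PF_k\|^2\le\sigma_{r+1}^2L^2$, which is zero if $r=\operatorname{rank}A$. Otherwise the maximality of $r$ gives
$$(r+1)\sigma_{r+1}^{-2}\ge\sum_{i\le r+1}\sigma_i^{-2}>L^2.$$
Apply Proposition 2 with $R=r+1$. ∎

Two examples show the limits of these statements.

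*The rank of the particular solution cannot replace $r_A$ in (1).* Let $n=49m$, $A=I_n$ and $X=0$. Define
$$U_1=\operatorname{diag}(2I_m,\tfrac14I_{48m}),\qquad U_2=\tfrac12I_n,\qquad g(E)=\max_{i=1,2}\langle U_i,E\rangle.$$
Since $\varphi(Z)\ge\|Z\|_*/2$ and $\varphi(0)=0$, the only solution is zero. By Moreau's identity, $\hat Y_1$ is the point of least norm on the segment $[U_1,U_2]$. This point is $U_1$, because $\langle U_1,U_2-U_1\rangle=0$. Hence $Z_1$ has rank $n/49$ for every penalty. Here $L=\sqrt n/2$ and $r_A=\lfloor n/4\rfloor$, so the linear dependence on $r_A$ is sharp.

*The logarithm in Proposition 2 is necessary.* Take $h_k=1$ and $P=I$, and use phases of lengths $3^m,3^{m-1},\dots,1$. During each phase, let $F_k$ be twice the projector onto $\lfloor R/4\rfloor$ previously unused coordinates. These diagonal entries rise to $3^j$ in the phase of length $3^j$ and afterwards lose less than $3^j$. The final rank is $(m+1)\lfloor R/4\rfloor$.

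### 2.3 Convergence with Geometric Penalty Growth

In this subsection the nuclear norm may be replaced by any closed proper convex function $f$ on a Hilbert space, and $\mathcal D_h$ by the proximal map of $hf$.

Put $t_k=1/\beta_k$ and $|Z|=\sqrt\eta\,\|Z\|$. Let $D(Z)$ be the distance from $Z$ to $\mathcal S$ in the norm $|\cdot|$. Define
$$\mathcal L(Z,U)=f(Z)+\langle U,X-AZ\rangle-g^*(U),\qquad \mathcal U=\operatorname{dom}g^*.$$
Then $\|U\|\le L$ on $\mathcal U$, and $\varphi(Z)=\max_{U\in\mathcal U}\mathcal L(Z,U)$. For $Q\in\operatorname{dom}f$ and $s\ge0$, put
$$e_k(Q,s)=\sup_{U\in\mathcal U}\Big\{\mathcal L(Q,U)+\frac s2\|U-Y_k\|^2\Big\}-\varphi^*.$$
This quantity is non-decreasing in $s$ and is at least $\varphi(Q)-\varphi^*$.

**Proposition 4.** Let $0<\alpha\le1$ and $Q^+=(1-\alpha)Q+\alpha Z_{k+1}$. Then
$$e_{k+1}(Q^+,\alpha t_k)+\frac{\alpha}{2t_k}|Q-Z_{k+1}|^2\le e_k\Big(Q,\frac{\alpha t_k}{1+\alpha}\Big)+\frac{\alpha}{2t_k}|Q-Z_k|^2+6\alpha^2t_kL^2.$$

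**Theorem 5.** Suppose that $\beta_0D(Z_0)\le L$ and $1\le\beta_{k+1}/\beta_k\le\rho$ for all $k$.

**(a)** For every $k$,
$$\varphi(Z_{k+1})-\varphi^*\le200L^2\Big(\frac{\rho-1}{\beta_0}+\frac1{\beta_k}\Big).$$

**(b)** Suppose that $\kappa\ge1$ and $\epsilon\ge0$ satisfy
$$L\,D(Z)\le\kappa\max\{\epsilon,\ \varphi(Z)-\varphi^*\}\quad\text{for all }Z. \tag{6}$$
If $\rho\le1+1/(72\kappa)$, then for every $k$,
$$\varphi(Z_{k+1})-\varphi^*\le3\epsilon+\frac{200L^2}{\beta_k}.$$

Both proofs are in Appendix B.

A problem is *sharp* if (6) holds with $\epsilon=0$. In that case the choice $\beta_k=\beta_0(1+1/(72\kappa))^k$ converges to the exact optimal value, although $\sum_k1/\beta_k<\infty$. The error bound halves every $O(\kappa)$ iterations.

The classical chain construction shows that this order is optimal for methods that use linear combinations, proximal maps and products with $A$ and $A^T$. On $\ell^2$, let $J$ be the right shift. For $\kappa\ge2$, take
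$$\theta=\frac{\kappa-1}{\kappa+1},\qquad A=\frac{I-\theta J}{1+\theta},\qquad f=0,\qquad g=\|\cdot\|,\qquad \eta=1,$$
and let $X$ be the first unit vector. Then (6) holds with $\epsilon=0$, and $Z^*=(1+\theta)(1,\theta,\theta^2,\dots)$. After $k$ products with $A$, such a method started at zero has reached only the first $k+1$ coordinates. Its error is therefore at least $\theta^{k+1}\|Z^*\|/\kappa$.

## 3 Applying the Bounds to LRR

### 3.1 The Cost of Solving LRR

Now $A=X$ and $L=\mu\sqrt n$. The number $r_X$ remains nearly sharp within this narrower class.

**Proposition 6.** If $n\ge2\operatorname{rank}X$, some matrix with the same size and singular values as $X$ has an LRR solution of rank at least $\lfloor r_X/2\rfloor$.

*Proof.* Put $j=\lfloor r_X/2\rfloor$, $p=\operatorname{rank}X$ and $n'=n-p+j\ge n/2$. Then $\sum_{i\le j}\sigma_i^{-2}\le\mu^2n'$. Let $u_i$ be the left singular vectors of $X$, and let $U_j,\Sigma_j$ hold the first $j$ vectors and values.

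By the Schur–Horn theorem, some $n'\times j$ matrix $V$ with orthonormal columns makes all columns of $U_j\Sigma_j^{-1}V^T$ equal in norm. That norm is at most $\mu$. Take
$$X'=[\,U_j\Sigma_jV^T,\ \sigma_{j+1}u_{j+1},\dots,\sigma_pu_p\,].$$
Its blocks have orthogonal column spaces, so the KKT conditions can be satisfied block by block. On the first block use $Z=VV^T$ and $Y=U_j\Sigma_j^{-1}V^T$. On a single column use $(z,y)=(1,u_i/\sigma_i)$ if $\mu\sigma_i\ge1$, and $(0,\mu u_i)$ otherwise. ∎

To convert ranks into operations, we follow the accounting of [1]: the $q$ leading singular triples are treated as exact and are charged $O(q)$ matrix–vector products. An iteration with ranks at most $q$ then costs $O(qdn)$. The last statement of Theorem 3 supports this convention, because it separates the unwanted spectrum from the threshold by a factor of eight. Our bounds on ranks and iterations do not depend on the convention.

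Put $G=\mu\sqrt{n\eta}$. If $G\le1$ or $X=0$, then zero is optimal and all iterates $Z_k$ vanish.

**Corollary 7 (arbitrary data).** Let $X\ne0$, $G\ge1$ and $0<\varepsilon\le1$. Choose
$$\beta_k=\frac{\sqrt n}{\sqrt\eta\,\|X\|_{2,1}}\Big(1+\frac{\varepsilon}{648G}\Big)^k.$$
Then (4) reaches $\varphi(Z_k)\le(1+\varepsilon)\varphi^*$ within $O\big(\frac G\varepsilon\log\frac{2G}\varepsilon\big)$ iterations. Until then, every iterate has rank $O\big((r_X+1)\log\frac{2G}\varepsilon\big)$.

*Proof.* For any solution $Z^*$,
$$\|Z-Z^*\|\le\|Z\|_*+\|Z^*\|_*\le2\varphi^*+(\varphi(Z)-\varphi^*).$$
Thus (6) holds with $\epsilon=\varepsilon\varphi^*/4$ and $\kappa=9G/\varepsilon$. Also $\beta_0=L/(\sqrt\eta\,\varphi(0))$ and $\|Z^*\|\le\varphi(0)$, so $\beta_0D(0)\le L$.

The Lipschitz property gives
$$\varphi(0)\le g(X-XZ^*)+G\|Z^*\|_*\le G\varphi^*.$$
Hence $L^2/\beta_0\le G^2\varphi^*$. Theorem 5(b) gives the required accuracy once $\beta_k/\beta_0\ge800G^2/\varepsilon$, and Theorem 3 bounds the ranks. ∎

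In the standard recovery regime, these bounds can be expressed through the actual rank of the solution. We use the following result of Liu, Xu and Yan [3, Theorem 1].

Let $X=X_0+C_0$, where $C_0$ is supported on $\gamma n$ outlier columns and $X_0$ vanishes on them. Let $X_0$ have rank $r\ge1$ and an orthonormal row space basis $V_0$. Assume that $V_0$ lies in the row space of $X$, and that
$$\|(X^+)^TV_0\|_2\le\frac1{b\|X\|_2},\qquad \max_i\|(V_0)_{i,:}\|^2\le\frac{\nu r}{(1-\gamma)n},\qquad\gamma\le\gamma^*, \tag{7}$$
where
$$\frac{\gamma^*}{1-\gamma^*}=\frac{324b^2}{49(11+4b)^2\nu r},\qquad\mu=\frac3{7\|X\|_2\sqrt{\gamma^*n}}. \tag{8}$$
Then every solution $Z^*$ of (2) has column space $\operatorname{span}V_0$, and the nonzero columns of $E^*$ are exactly the outliers.

**Corollary 8 (recovery regime).** Assume this model, including (7)–(8), and let $\|X\|_2^2\le\eta\le2\|X\|_2^2$. Put $\omega=\sqrt\nu/b$. For $0<\varepsilon\le1$, choose
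$$\beta_k=\mu\sqrt{\frac n{2r\eta}}\Big(1+\frac{\varepsilon}{2400\,\omega}\Big)^k.$$
Then (4) reaches $\varphi(Z_k)\le(1+\varepsilon)\varphi^*$ within $O\big(\frac\omega\varepsilon\log\frac{2\omega}\varepsilon\big)$ iterations. Until then, every iterate has rank $O\big(\omega^2r\log\frac{2\omega}\varepsilon\big)$.

*Proof.* The assumptions force $b\le1$ and $\nu\ge1$. By Proposition 1 and (8),
$$r_X\le\mu^2n\|X\|_2^2=\frac9{49\gamma^*}\le7\omega^2r.$$
In particular, $G^2\le14\omega^2r$.

Let $Z^*=U\Sigma V^T$ be the skinny SVD of a solution. Its column space is $\operatorname{span}V_0$, and $E^*$ vanishes on the inliers. Since $XV_0=X_0V_0$ has full column rank, $Z^*$ agrees with $V_0V_0^T$ on the inlier columns. Therefore $\varphi^*\ge\|Z^*\|_*\ge r$.

An optimal multiplier $Y$ has column norms at most $\mu$ and satisfies $V^T=U^TX^TY$. The outlier rows of $V$ thus have Frobenius norm at most $\|X\|_2\,\mu\sqrt{\gamma n}\le3/7$. It follows that $\|Z^*\|^2\le r+\frac9{49}\|Z^*\|^2$, and so $\|Z^*\|^2\le2r$.

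Consequently $\beta_0D(0)\le L$ and $L^2/\beta_0=G\sqrt{2r}\le6\omega\varphi^*$. Theorem 5(a) gives the required accuracy once $\beta_k/\beta_0\ge2400\,\omega/\varepsilon$, and Theorem 3 bounds the ranks. ∎

For fixed $\omega$ and $\varepsilon$, the iteration count is independent of $n$, $d$, $r$ and the condition number of $X$. The whole run costs $O(rdn)$, which is $O(rn^2)$ when $d=O(n)$.

### 3.2 Comparison with Other Methods

Some methods form each iterate by thresholding a single multiplier or an average of subgradients. Examples are the algorithm of Cai, Candès and Shen [6] and dual averaging [7]. If that multiplier has norm at most $L$, a rank bound follows at once, as in Proposition 1. LADMAP carries $Z_k$ forward, so directions created at different times can accumulate. Proposition 2 controls this accumulation. It applies equally to proximal gradient and proximal subgradient methods with non-increasing steps.

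Earlier guarantees for methods that carry the iterate forward need more structure. Garber [8] and Kaplan and Garber [9] assume strict complementarity and a start near the solution. Homotopy methods [10, 11] keep their iterates sparse or of low rank under restricted eigenvalue conditions. Frank–Wolfe methods [12] use rank-one steps, but their rank bound grows linearly with the iteration count.

For a fixed penalty, the general last-iterate rate of ADM is essentially $k^{-1/2}$ [13]. Li and Lin [14] obtain $O(1/k)$ by adding extrapolation. Applegate et al. [15] obtain the optimal linear rate on sharp primal–dual problems by averaging and restarting. Wu et al. [16] accelerate the extragradient method through step sizes alone, for unconstrained biaffine problems. Theorem 5 concerns the unmodified iteration with a monotone penalty, and it requires a Lipschitz loss.

Several ingredients of our proofs are borrowed. Inequality (12) below is standard in primal–dual analysis [17]. Moving comparison points, with weights determined by the final iteration, come from last-iterate analyses of subgradient methods, notably that of Zamani and Glineur [18]. Geometric steps for sharp problems go back at least to Goffin [19].

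## 4 Conclusions

With a Lipschitz loss, a zero start and a non-decreasing penalty, the rank of every LADMAP iterate is within a logarithmic factor of the largest solution rank that the dictionary permits. Slow geometric growth of the penalty also gives explicit iteration bounds. Under the known recovery conditions for LRR, at fixed accuracy and with bounded model parameters, the two results justify $O(rn^2)$ as a total cost.

For arbitrary LRR data our bound uses $r_X$, which can exceed the rank of the particular solution. We do not know whether the structure of (2) allows that smaller rank, or whether LADMAP itself needs the logarithm. The growth factor $1.9$ used in the experiments of [1] is covered by Theorem 3, but not by our iteration counts.

## Appendix A. Proof of Proposition 2

For $H>0$, define a soft rank
$$N_H(M)=\sum_i\min\{1,\sigma_i(M)^2/H^2\}.$$
By the Eckart–Young theorem,
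$$N_H(M)=\min_{M'}\big\{\operatorname{rank}M'+\|M-M'\|^2/H^2\big\}. \tag{9}$$
Since $W-PW$ has rank at most $r$, we also have
$$\#\{i:\sigma_i(W)\ge H\}\le r+N_H(PW). \tag{10}$$
We track the soft rank of $PW_k$ at a scale proportional to the shrinkage still to come.

**1. One thresholding step.** Let $0<h\le H$. Write $\mathcal D_h(W)=W\Psi$, where $\Psi=\psi(W^TW)$, $\psi(\tau^2)=(1-h/\tau)_+$ and $\psi(0)=0$. Split the SVD of $PW$ as $M_1+M_2$, where $M_1$ contains the singular values greater than $H$. We claim that
$$\|M_2\Psi\|^2\le\Big(1-\frac h{2H}\Big)\|M_2\|^2+\frac{rhH}2. \tag{11}$$

For every $\tau\ge0$,
$$\psi(\tau^2)^2\le1-\frac{hH}{\tau^2+H^2}.$$
For $\tau\le h$ this follows from $h\le H$. For $\tau>h$, use $\psi(\tau^2)^2\le1-h/\tau$ and $\tau^2+H^2\ge\tau H$. Therefore
$$\|M_2\Psi\|^2\le\|M_2\|^2-hH\operatorname{tr}\big[M_2(W^TW+H^2I)^{-1}M_2^T\big].$$

Put $B=W^TPW$ and
$$\Delta=(B+H^2I)^{-1}-(W^TW+H^2I)^{-1}.$$
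The matrix $W^TW-B$ is positive semidefinite and has rank at most $r$. Hence $\operatorname{rank}\Delta\le r$ and $0\preceq\Delta\preceq(B+H^2I)^{-1}$.

The nonzero eigenvalues of $M_2(B+H^2I)^{-1}M_2^T$ are $\sigma^2/(\sigma^2+H^2)$, where $\sigma\le H$ runs over the nonzero singular values of $M_2$. Their sum is at least $\|M_2\|^2/(2H^2)$, and each is at most $1/2$. Thus $M_2\Delta M_2^T$ has rank at most $r$ and spectral norm at most $1/2$, so its trace is at most $r/2$. Subtracting gives
$$\operatorname{tr}\big[M_2(W^TW+H^2I)^{-1}M_2^T\big]\ge\frac{\|M_2\|^2}{2H^2}-\frac r2,$$
which proves (11).

**2. The recursion.** Fix $K$. For $k\le K$, put
$$S_k=\sum_{i=k}^Kh_i,\qquad\alpha_k=\frac{h_k}{S_k},\qquad H_k=\frac{S_k}8,\qquad n_k=N_{H_k}(PW_k).$$
Then $h_k/H_k=8\alpha_k$ and $n_0\le64\alpha_0R$. For $k<K$ we have $H_{k+1}=(1-\alpha_k)H_k$, and we claim that
$$n_{k+1}\le n_k+8\alpha_kr+64\alpha_{k+1}R.$$

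Suppose first that $\alpha_k>1/8$. Then $h_k>H_k$, so (10) gives $\operatorname{rank}Z_{k+1}\le r+n_k$. Taking $M'=PZ_{k+1}$ in (9) yields
$$n_{k+1}\le r+n_k+64\alpha_{k+1}^2R,$$
which implies the claim.

Now suppose that $\alpha:=\alpha_k\le1/8$. Apply Step 1 to $W_k$ with $h=h_k$ and $H=H_k$. We have $n_k=\operatorname{rank}M_1+\|M_2\|^2/H_k^2$ and
$$PW_{k+1}=M_1\Psi+M_2\Psi+h_{k+1}PF_{k+1}.$$
Take $M'=M_1\Psi$ in (9), and use $\|a+b\|^2\le\|a\|^2/(1-2\alpha)+\|b\|^2/(2\alpha)$. By (11),
$$n_{k+1}\le\operatorname{rank}M_1+\frac{(1-4\alpha)\|M_2\|^2/H_k^2+4\alpha r}{(1-2\alpha)(1-\alpha)^2}+\frac{32\alpha_{k+1}^2R}{\alpha}.$$
The denominator of the middle term is at least $1-4\alpha\ge1/2$. Since $h_{k+1}\le h_k$, we also have $\alpha_{k+1}\le\alpha/(1-\alpha)\le2\alpha$. The claim follows.

**3. Summation.** We have $\alpha_K=1$ and
$$\sum_{k<K}\alpha_k\le-\sum_{k<K}\log(1-\alpha_k)=\log(S_0/h_K).$$
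Hence $r+n_K\le(8r+64R)(1+\log(S_0/h_K))$. Apply (10) with $H=H_K=h_K/8$. ∎

## Appendix B. Proofs of Proposition 4 and Theorem 5

### Proof of Proposition 4

Write $t=t_k$ and $\hat Y=\hat Y_{k+1}\in\mathcal U$. Optimality of the $Z$-step gives
$$\mathcal L(Z_{k+1},\hat Y)-\mathcal L(Q,\hat Y)\le\frac1{2t}\big(|Q-Z_k|^2-|Q-Z_{k+1}|^2-|Z_{k+1}-Z_k|^2\big).$$
Since $E_{k+1}\in\partial g^*(\hat Y)$, every $U\in\mathcal U$ satisfies
$$
\begin{aligned}
\mathcal L(Z_{k+1},U)-\mathcal L(Z_{k+1},\hat Y)&\le t\langle U-\hat Y,Y_{k+1}-Y_k\rangle\\
&=\frac t2\big(\|U-Y_k\|^2-\|U-Y_{k+1}\|^2+\|\hat Y-Y_{k+1}\|^2-\|\hat Y-Y_k\|^2\big).
\end{aligned}
$$
Also $t\|\hat Y-Y_{k+1}\|=\|A(Z_{k+1}-Z_k)\|\le|Z_{k+1}-Z_k|$. Adding the two estimates gives
$$
\begin{aligned}
\mathcal L(Z_{k+1},U)-\mathcal L(Q,\hat Y)\le{}&\frac1{2t}\big(|Q-Z_k|^2-|Q-Z_{k+1}|^2\big)\\
&+\frac t2\big(\|U-Y_k\|^2-\|U-Y_{k+1}\|^2-\|\hat Y-Y_k\|^2\big).
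\end{aligned}\tag{12}
$$

Put $s=\alpha t/(1+\alpha)$. By convexity,
$$\mathcal L(Q^+,U)\le(1-\alpha)\mathcal L(Q,U)+\alpha\mathcal L(Z_{k+1},U).$$
Insert (12), and bound both $\mathcal L(Q,U)$ and $\mathcal L(Q,\hat Y)$ by the definition of $e_k(Q,s)$. This gives
$$
\begin{aligned}
&\mathcal L(Q^+,U)-\varphi^*+\frac{\alpha t}2\|U-Y_{k+1}\|^2+\frac\alpha{2t}|Q-Z_{k+1}|^2\\
&\quad\le e_k(Q,s)+\frac\alpha{2t}|Q-Z_k|^2+\frac s2\big(2\alpha\|U-Y_k\|^2-(1+2\alpha)\|\hat Y-Y_k\|^2\big).
\end{aligned}
$$
By Young's inequality, the last term is at most $s\alpha(1+2\alpha)\|U-\hat Y\|^2$. Since $\|U-\hat Y\|\le2L$, this is at most $6\alpha^2tL^2$. Take the supremum over $U$. ∎

### Proof of Theorem 5

Fix the final index $K$ and put $\delta=\rho-1$. The proof has two steps.

**1. A bound from a suitable starting index.** Suppose that some $j\le K$ satisfies
$$D(Z_j)\le8Lt_j,\qquad\|Y_j\|\le7L. \tag{13}$$
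We show that
$$\varphi(Z_{K+1})-\varphi^*\le188L^2(\delta t_j+t_K). \tag{14}$$

For $j\le k\le K$, put $T_k=\sum_{i=k}^Kt_i$ and $\alpha_k=t_k/T_k$. Let $Q_j$ be the projection of $Z_j$ onto $\mathcal S$, and set $Q_{k+1}=(1-\alpha_k)Q_k+\alpha_kZ_{k+1}$. Since $\alpha_K=1$, we have $Q_{K+1}=Z_{K+1}$.

For $k>j$, the inequality $t_k\le t_{k-1}$ gives
$$\frac{\alpha_kt_k}{1+\alpha_k}=\frac{t_k^2}{t_k+T_k}\le\frac{t_{k-1}^2}{t_{k-1}+T_k}=\alpha_{k-1}t_{k-1}.$$
Moreover,
$$\frac{|Q_k-Z_k|^2}{T_k}=(1-\alpha_{k-1})\frac{|Q_{k-1}-Z_k|^2}{T_{k-1}}.$$
The inequalities of Proposition 4, with $Q=Q_k$ and $\alpha=\alpha_k$, therefore telescope. By (13), each of the two initial terms is at most $32\alpha_jt_jL^2$. Hence
$$\varphi(Z_{K+1})-\varphi^*\le70L^2\alpha_jt_j+6L^2\sum_{k=j+1}^K\alpha_k^2t_k. \tag{15}$$

For $k>j$ we have $T_{k-1}\ge T_k+t_k$, so $\alpha_k^2t_k\le2t_k^2(1/T_k-1/T_{k-1})$. Sum by parts, reading $t_{K+1}$ as zero:
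$$\sum_{k=j+1}^K\alpha_k^2t_k\le2\sum_{k=j+1}^K\frac{t_k^2-t_{k+1}^2}{T_k}\le4\sum_{k=j+1}^K\alpha_k(t_k-t_{k+1}).$$

For $i<K$, the growth restriction gives $t_i-t_{i+1}\le\delta t_{i+1}$. Thus $t_k-t_K\le\delta T_k$, and $\alpha_k\le2\delta$ whenever $t_k\ge2t_K$. For the remaining indices use $\alpha_k\le1$. It follows that both $\alpha_jt_j$ and $\sum_{k>j}\alpha_k(t_k-t_{k+1})$ are at most $2\delta t_j+2t_K$. Substitution in (15) proves (14).

The initial conditions give (13) at $j=0$, so part (a) follows.

**2. Maintaining (13).** Assume the hypotheses of part (b). Let $j$ be the first index at most $K$ with $L^2t_j<\kappa\epsilon$, and let $j=K$ if there is none. We verify (13) at $j$. This is already known if $j=0$, so assume $j\ge1$.

Put $\alpha=1/(18\kappa)$ and $t_{-1}=t_0$. Then $\rho\le1+\alpha/4$, and $\kappa\epsilon\le L^2t_{k-1}$ for $0\le k\le j$. Let $\Pi$ be the projection onto $\mathcal S$, and define new comparison points by
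$$Q_0=\Pi Z_0,\qquad Q_k'=\frac{Q_k+\alpha\Pi Q_k}{1+\alpha},\qquad Q_{k+1}=(1-\alpha)Q_k'+\alpha Z_{k+1}.$$
Consider the potential
$$\Phi_k=e_k(Q_k,\alpha t_{k-1})+\frac{\alpha\,|Q_k-Z_k|^2}{2t_{k-1}(1-\alpha)^2}.$$

Convexity and $\mathcal L(\Pi Q_k,U)\le\varphi^*$ give
$$e_k\Big(Q_k',\frac{\alpha t_k}{1+\alpha}\Big)\le\frac{e_k(Q_k,\alpha t_{k-1})}{1+\alpha}.$$
Young's inequality gives
$$|Q_k'-Z_k|^2\le(1+\alpha)|Q_k-Z_k|^2+\alpha D(Q_k)^2.$$
Apply Proposition 4 with $Q=Q_k'$. Its left side is $\Phi_{k+1}$. Using $t_{k-1}\le\rho t_k$ and $(1+\alpha)^2(1-\alpha)^2\le1$, we obtain
$$\Phi_{k+1}\le\frac{\rho}{1+\alpha}\Phi_k+\frac{\alpha^2D(Q_k)^2}{2t_k}+6\alpha^2t_kL^2. \tag{16}$$

Let $x_k=\Phi_k/(\alpha t_{k-1}L^2)$. The initial conditions give $x_0\le2$. Suppose that $k\le j$ and $x_k\le18$. Since $\varphi(Q_k)-\varphi^*\le\Phi_k$, condition (6) yields $D(Q_k)\le Lt_{k-1}$. Then (16) gives
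$$x_{k+1}\le\frac{\rho^2}{1+\alpha}x_k+7\alpha\le18\Big(1-\frac{2\alpha}5\Big)+7\alpha\le18.$$
By induction, $x_j\le18$ and $D(Q_j)\le Lt_{j-1}$.

Both terms of $\Phi_j$ are nonnegative. The second gives $|Q_j-Z_j|\le6Lt_{j-1}$, so $D(Z_j)\le7Lt_{j-1}\le8Lt_j$. In the first, choose $U\in\mathcal U$ with $\mathcal L(Q_j,U)=\varphi(Q_j)\ge\varphi^*$. This gives $\|U-Y_j\|\le6L$, so $\|Y_j\|\le7L$. Thus (13) holds.

Finally, apply (14). If $L^2t_j<\kappa\epsilon$, then $188L^2\delta t_j\le3\epsilon$. Otherwise $j=K$, and $188(1+\delta)\le200$. This proves part (b). ∎
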